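\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}

\title{Global Optimization by Plain Stochastic Gradient Descent:\\
A Loss-Dependent Learning Rate with Nearly $1/n$ Convergence under Generic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent in its plain form: one sample per step, a scalar learning rate, and no added noise, momentum, projection, reinitialization or stored iterate. We construct a randomized learning-rate rule that reads only the sampled losses and uses no constant of the problem. The losses are assumed smooth, with at least quadratic and at most polynomial growth. Their mean is assumed to have a gradient bounded away from zero at infinity and to satisfy a Polyak--\L ojasiewicz inequality near its minimizers. We prove that the rule converges in probability to the global minimum from every starting point whenever any choice of learning rates can do so. The expected optimality gap of the last iterate, truncated at one, is then eventually at most $\omega(n)/n$, where $\omega$ is any prescribed sequence increasing to infinity. No method that samples losses and gradients at its iterates attains $\mathcal O(1/n)$ on the whole class. For $C^3$ losses whose gradient noise is nonzero almost everywhere, the required reachability and the local inequality hold after adding almost any positive definite quadratic regularizer. The noise may be bounded and of rank one, and the result applies to neural networks with the usual analytic activations. We also give problems on which the rule converges but no sample-independent schedule does. The convergence results are asymptotic.
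\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD)~\cite{RM} minimizes an average $f(x)=\E\,\ell(x;\xi)$ over $x\in\R^d$ by the iteration
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta_n\nabla\ell(X_n;\xi_n),
\end{equation}
where the samples $\xi_n$ are independent and $\eta_n\ge0$ is the learning rate. For smooth strongly convex $f$, suitable learning rates of order $1/n$ give an expected optimality gap of order $1/n$. For nonconvex $f$, the same choice may end in a local minimum.

The classical remedy adds Gaussian noise of slowly decreasing variance~\cite{GH,CHS,GM}, at the price of logarithmically slow convergence in space. Engquist, Ren and Yang~\cite{ERY} proposed to let the variance depend on the objective value,
\begin{equation}\label{eq:adavar}
X_{n+1}=X_n-\eta\nabla f(X_n)+\sigma_n(f(X_n))\psi_n,\qquad \psi_n\sim\mathcal N(0,I).
\end{equation}
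They proved an algebraic rate for a version that restarts uniformly whenever $f(X_n)$ exceeds a cutoff. Their theorem uses exact values and gradients, and cutoffs computed from the volumes of the sublevel sets. They also identified $1/n$ as a barrier imposed by the need to explore. The first open direction in~\cite{ERY} is to carry the idea over to~\eqref{eq:sgd}, with the learning rate or the batch size as the control.

There are two difficulties. First, only sampled values of $f$ are seen. Second, the noise in~\eqref{eq:sgd} is given by the problem. For a sum of $m$ terms it takes at most $m$ values at each point and spans at most $m-1$ directions, so it is not clear that the global minimum can be reached at all.

We show that feedback from the sampled losses to the learning rate overcomes both difficulties. Our rule has the form
\begin{equation}\label{eq:feedback}
\eta_n=\eta_n(Y_0,\dots,Y_{n-1};\,\text{private randomness}),\qquad Y_j=\ell(X_j;\xi_j).
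\end{equation}
It sees neither the iterates nor the gradients. There are three main results.
\begin{enumerate}
\item Assume smoothness, growth conditions at infinity, and a Polyak--\L ojasiewicz inequality near the minimizers. If the global minimum is reachable from every point, then one rule gives $\E\min\{f(X_n)-\min f,1\}\le\omega(n)/n$ for large $n$, where $\omega(n)\to\infty$ as slowly as we prescribe (Theorem~\ref{thm:main}). Reachability is necessary, and $\omega$ cannot be bounded (Proposition~\ref{prop:lower}).
\item Let the losses be $C^3$ and bounded below, with gradient noise that is nonzero almost everywhere. After adding almost any positive definite quadratic regularizer, every point is approximately reachable from every other (Theorem~\ref{thm:generic}). Two data points suffice, in any dimension.
\item On some of these problems, every schedule that is independent of the samples fails at every time with probability close to one. This includes random schedules designed for the problem (Theorem~\ref{thm:schedule}). For~\eqref{eq:sgd}, state dependence can thus decide whether there is convergence at all.
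\end{enumerate}

Later work on~\eqref{eq:adavar} and its relatives~\cite{ERY2,BM,HE} injects noise and proves convergence when the minimum value is known. Replica exchange~\cite{DT} allows sampled values, but uses a second sequence with injected noise. For~\eqref{eq:sgd} itself, the closest results are the following. Wojtowytsch~\cite{Woj} proves global convergence when the noise vanishes at the minimum and is unbounded in all directions elsewhere. He names the low rank of realistic noise as the main gap in that result. Azizian, Iutzeler, Malick and Mertikopoulos~\cite{AIMM} estimate the time that constant-step SGD needs to visit the global minimum, assuming a positive definite noise covariance. Yoshida, Nakakita and Imaizumi~\cite{YNI} obtain approximate global minimization from a random learning rate combined with momentum. Escape and chaos caused by large learning rates are studied in~\cite{KT,MJS}, and occasional increases of the learning rate are common in practice~\cite{LH}. We know of no published theorem giving global convergence of the last iterate of~\eqref{eq:sgd} for generic nonconvex finite sums.

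Several of our tools are borrowed. The alternation between strong and weak randomness, with a cutoff chosen as a quantile, comes from~\cite{ERY}. Estimating a quantile and then selecting against it is also used for bandits with infinitely many arms~\cite{GS}. The damping of steps at large losses is a form of taming~\cite{HJK}, the drift estimates follow~\cite{MT}, and the local recursion is that of~\cite{KNS}. Step sizes of linear iterations are treated as controls in~\cite{Jor}. Our reachability proof uses Kalman's rank test~\cite{Son} and the linearization of Koenigs~\cite{Koe}.

Section~\ref{sec:main} defines the rule and states the results. Section~\ref{sec:proof} proves convergence, and Section~\ref{sec:reach} proves generic reachability. Section~\ref{sec:examples} treats neural networks and the example on which schedules fail. Section~\ref{sec:conclusion} discusses the limits of the results.

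\section{Statement of Main Results}\label{sec:main}

Let $\pi$ be a probability measure with full support on a compact metric space $\Xi$, and let $\xi_0,\xi_1,\dots$ be i.i.d.\ with law $\pi$. A finite sum is the case of a uniform law on a finite set. A minibatch of fixed size can be regarded as one sample. Throughout, $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are continuous on $\R^d\times\Xi$, with derivatives taken in $x$. We write
\[
f(x)=\int\ell(x;\xi)\,\pi(d\xi),\qquad f^*=\min f,\qquad F=f-f^*.
\]
The \emph{reachable set} $\cR(x)$ is the closure of the set of points obtained from $x$ by finitely many maps
\begin{equation}\label{eq:maps}
y\mapsto y-\eta\nabla\ell(y;\xi),\qquad \eta\ge0,\quad \xi\in\Xi.
\end{equation}
We use the following assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} There are $\lambda>0$, $L\ge1$ and $q\ge2$ such that, for all $x$ and $\xi$,
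\[
|\ell|+|\nabla\ell|+\|\nabla^2\ell\|\le\Lambda(x):=L(1+|x|)^q,\qquad \ell(x;\xi)\ge\lambda|x|^2-L.
\]
Moreover, $|\nabla f(x)|\ge\lambda$ for $|x|\ge L$.
\item\label{A2} There are $\mu>0$ and $\Delta\in(0,1]$ such that $|\nabla f|^2\ge\mu F$ on $\{F\le\Delta\}$.
\item\label{A3} For every $x$, the set $\cR(x)$ contains a global minimizer of $f$.
\end{enumerate}
The gradient need not be globally Lipschitz. Assumption~\ref{A2} holds if the global minimizers have positive definite Hessians. It places no condition on the other critical points.

We now define the rule. A \emph{reading} is an iteration with $\eta_n=0$, which returns $Y_n$ and leaves the iterate in place. A \emph{move with gain $\gamma$} consists of a reading $Y$, followed by an iteration with learning rate
\[
\eta=\gamma\,\varphi(Y),\qquad \varphi(y)=\exp\bigl(-\log^2(1+|y|)\bigr).
\]
All readings are counted in $n$, so $n$ is the total number of samples used. Fix a nondecreasing, unbounded sequence $\omega(n)\ge1$. This is the only input of the rule.
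\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} A \emph{trial} with integer parameter $W\ge2$ and precision $M$ has five stages.
\begin{enumerate}[label=(\roman*)]
\item \emph{Return.} Make moves with gain $W^{-2}$. Stop at the first reading that is at most $\log W$, omitting the gradient step of that move.
\item \emph{Cool.} Make $W^3$ moves with gain $W^{-2}$.
\item \emph{Heat.} Make $K$ moves, where $\Prob(K=j)=2^{-j}$ for $j\ge1$. Their gains are independent exponential variables of mean one.
\item \emph{Cool.} Make $W^3$ moves with gain $W^{-2}$.
\item \emph{Measure.} Take $M$ readings. Their average $Z$ is the \emph{score} of the trial.
\end{enumerate}
\item\label{B2} A \emph{search} with integer parameters $W\ge2$ and $r\ge1$ has three phases. Each trial or phase begins where the previous one ended.
\begin{enumerate}[label=(\roman*)]
\item \emph{Survey.} Run $W^2r$ trials of precision $W^3$. The cutoff $\theta$ is the $(Wr)$-th smallest score plus $3/W$.
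\item \emph{Selection.} Run trials of precision $W^3r$ until one has score at most $\theta$.
\item \emph{Refinement.} Make moves with gains $W/(W^3r+t)$, $t=0,1,2,\dots$
\end{enumerate}
\item\label{B3} For $k\ge0$ put
\[
r_k=2^k,\qquad N_k=2^{r_k},\qquad W_k=2+\bigl\lfloor\min\{\omega(N_k),N_k\}^{1/6}\bigr\rfloor.
\]
Draw independent times $\tau_k$ with $\Prob(\tau_k=s)$ proportional to $1/s$ on $N_k\le s<N_{k+1}$. At iteration $\tau_k$, abandon the current search and begin a search with parameters $(W_k,r_k)$ from the current iterate. Before $\tau_0$, take $\eta_n=0$.
\end{enumerate}
All random choices are independent of each other and of the samples. The rule is therefore of the form~\eqref{eq:feedback}.

\begin{theorem}\label{thm:main}
Let \ref{A1} and \ref{A2} hold. If \ref{A3} holds, then for every $X_0\in\R^d$ there is $n_0$ such that the iterates~\eqref{eq:sgd} under \ref{B1}--\ref{B3} satisfy
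\begin{equation}\label{eq:rate}
\E\min\{f(X_n)-f^*,1\}\le\frac{\omega(n)}{n},\qquad n\ge n_0.
\end{equation}
If \ref{A3} fails, there are $X_0$ and $\epsilon>0$ such that $f(X_n)\ge f^*+\epsilon$ for all $n$, however the learning rates $\eta_n\ge0$ are chosen.
\end{theorem}

\begin{remark}
Suppose in addition that the minimizer $x^*$ is unique and nondegenerate. Then $F(x)\ge c\min\{|x-x^*|^2,1\}$, and \eqref{eq:rate} gives
\[
\Prob\bigl(|X_n-x^*|>n^{-\beta}\bigr)\le C\omega(n)\,n^{2\beta-1},\qquad 0\le\beta<\tfrac12.
\]
These exponents depend neither on the dimension nor on the conditioning. In the corresponding inequality of~\cite{ERY}, the spatial exponent is below $1/(32d)$ and the exponent of the probability is below $1/64$.
\end{remark}

The second theorem shows that \ref{A2} and \ref{A3} are generic. For a given loss $\ell_0$, let $\Sigma(x)$ be the covariance matrix of $\nabla\ell_0(x;\xi)$, and set
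\begin{equation}\label{eq:reg}
\ell(x;\xi)=\ell_0(x;\xi)+\tfrac12x^\top Ax+b^\top x.
\end{equation}
The regularizer is the same for all samples, so it does not change the noise.

\begin{theorem}\label{thm:generic}
Let $\ell_0$ be bounded below and $C^3$ in $x$, and suppose that $\Sigma(x)\ne0$ for almost every $x$. Then, for Lebesgue almost every pair $(A,b)$ with $A$ symmetric positive definite, the loss~\eqref{eq:reg} satisfies
\[
\cR(x)=\R^d\qquad\text{for every }x\in\R^d,
\]
and all critical points of $f$ are nondegenerate. In particular, \ref{A2} and \ref{A3} hold. If all diagonal entries of $\Sigma(x)$ are positive for almost every $x$, the same is true for almost every $(A,b)$ with $A$ diagonal and positive definite.
\end{theorem}

The third theorem shows that feedback cannot be dropped. A \emph{schedule} is a sequence $\eta_n\ge0$, deterministic or random, that is independent of the samples. It may depend on the problem and on $X_0$.

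\begin{theorem}\label{thm:schedule}
For every $d\ge1$ and $m\ge2$ there is a smooth loss $\ell_0$ with $m$ equally likely samples such that the following holds. For almost every $(A,b)$ with $A\succ0$ and $\|A\|,|b|\le1/10$, the loss~\eqref{eq:reg} satisfies \ref{A1}--\ref{A3}. Yet for every schedule and every $X_0$ with $|X_0|\ge1$,
\[
\Prob\bigl(f(X_n)\ge f^*+1\bigr)\ge1-\frac1m\qquad\text{for all }n.
\]
\end{theorem}

Finally, the factor $\omega$ is needed, even for methods with far more freedom than~\eqref{eq:sgd}. By a \emph{first-order method} we mean any rule that starts at a given $X_0$ and chooses $X_{n+1}$ as a measurable function of private randomness and of
\[
\bigl(X_j,\ \ell(X_j;\xi_j),\ \nabla\ell(X_j;\xi_j)\bigr),\qquad j\le n.
\]
The following argument is in the spirit of the barrier in~\cite{ERY} and of the bandit lower bounds in~\cite{LR}.

\begin{proposition}\label{prop:lower}
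In any dimension, no first-order method has $\E\min\{F(X_n),1\}=\mathcal O(1/n)$ on every finite sum satisfying \ref{A1}--\ref{A3}, even with a constant that depends on the problem.
\end{proposition}

\begin{proof}
Suppose that a method has this property. Apply Theorem~\ref{thm:generic} to the two losses $|x|^2\pm x_1$. This gives a problem $\ell$ that satisfies \ref{A1}--\ref{A3} and has $\cR(x)=\R^d$ for all $x$. Choose a closed ball $U$, with center $z$, on which $F\ge1$. Then $\Prob(X_n\in U)=\mathcal O(1/n)$. Hence the number $T_n$ of indices $j<n$ with $X_j\in U$ satisfies $\E T_n\le C_1\log n$ for $n\ge2$. By Markov's inequality, for large $n$,
\begin{equation}\label{eq:fewvisits}
\Prob(T_n\le2C_1\log n,\ X_n\notin U)\ge\tfrac13.
\end{equation}

Take a smooth function $0\le\chi\le1$, supported in $U$ and equal to one near $z$. Attach to each sample an independent label $i$, uniform on $\{1,\dots,Q\}$ with $Q\ge2$, and define
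\[
\tilde\ell(x;\xi,i)=\ell(x;\xi)-Q\,\mathbf 1_{\{i=1\}}\,\chi(x)\bigl(F(x)+1-|x-z|^2\bigr).
\]
Its mean is $\tilde f=(1-\chi)f+\chi\,(f^*-1+|x-z|^2)$. This function has the unique nondegenerate minimizer $z$, and $\tilde f\ge\min\tilde f+1$ outside $U$. The perturbation has compact support, and the original losses are still among the samples. So $\tilde\ell$ satisfies \ref{A1}--\ref{A3}.

Run the method on both problems with the same $\xi_j$ and the same private randomness. The runs agree up to time $n$ if no label equals $1$ at the $T_n$ visits of the first run to $U$. Given the first run, this has probability $(1-1/Q)^{T_n}$. Choose $Q$ so that $(1-1/Q)^{2C_1}\ge e^{-1/2}$. By~\eqref{eq:fewvisits}, the second run has a gap of at least $1$ at time $n$ with probability at least $n^{-1/2}/3$. This is a contradiction.
\end{proof}

\section{Convergence Proof}\label{sec:proof}

The proof of Theorem~\ref{thm:main} has three parts. Section~\ref{sec:one} controls moves with small gains. Section~\ref{sec:two} analyzes one trial and then one uninterrupted search. Section~\ref{sec:three} averages over the times $\tau_k$.

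In the lemmas we assume \ref{A1}--\ref{A3}. The positive constants $c$ and $C$ may change from line to line and depend only on $(\ell,\pi)$. So does the threshold in the phrase ``for large $W$''. We use the Lyapunov function
\[
V=\exp\bigl((1+F)^\alpha\bigr),\qquad \alpha=\frac1{2q+2}.
\]

\subsection{Property One: Stability under Small Gains}\label{sec:one}

\begin{lemma}\label{lem:move}
Let a move with gain $\gamma$ and reading $Y$ lead from $x$ to $x'$. Then
\begin{equation}\label{eq:increment}
|F(x')-F(x)|\le C\gamma(1+\gamma)^q.
\end{equation}
Consequently, any sequence of moves with total gain at most $\Gamma$ multiplies $V$ by at most $\exp(C\sqrt{1+\Gamma})$. Moreover, there is a closed ball $\cB$ such that, for all $\gamma\le1$,
\begin{align}
\E[F(x')\mid Y]&\le F(x)-\gamma\,\varphi(\Lambda(x))\,|\nabla f(x)|^2+C\gamma^2,\label{eq:driftF}\\
\E[V(x')\mid Y]&\le
\begin{cases}V(x)+C\gamma^2,&x\in\cB,\\ V(x)-\gamma\sqrt{V(x)},&x\notin\cB.\end{cases}\label{eq:driftV}
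\end{align}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(x)$, $\eta=\gamma\varphi(Y)$ and $\delta=F(x')-F(x)$. Since $|Y|\le\Lambda$, we have $\eta\ge\gamma\varphi(\Lambda)$. Since $Y\ge\lambda|x|^2-L$ and $\varphi$ decays faster than every power,
\begin{equation}\label{eq:tame}
\varphi(Y)\Lambda^4\ \text{is bounded and tends to $0$ as $|x|\to\infty$, uniformly in the sample.}
\end{equation}
Thus $|x'-x|\le\eta\Lambda\le C\gamma$. On the segment from $x$ to $x'$, both $|\nabla f|$ and $\|\nabla^2f\|$ are therefore at most $C(1+\gamma)^q\Lambda$. Hence $|\delta|\le C(1+\gamma)^q\eta\Lambda^2$, which gives~\eqref{eq:increment}. Moves with total gain at most $\Gamma$ raise $F$ by at most $C(1+\Gamma)^{q+1}$. The bound on the growth of $V$ follows because $t\mapsto t^\alpha$ is subadditive.

Now let $\gamma\le1$. The sample of the gradient step is independent of $Y$, so Taylor's formula gives
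\[
\E[\delta\mid Y]\le-\eta|\nabla f(x)|^2+C\eta^2\Lambda^3.
\]
This implies~\eqref{eq:driftF}. Put $\kappa=\alpha(1+F(x))^{\alpha-1}\in(0,1]$. By concavity, $V(x')\le V(x)e^{\kappa\delta}$. Since $|\delta|\le C\eta\Lambda^2\le C$, we have $e^{\kappa\delta}\le1+\kappa\delta+C\kappa\eta^2\Lambda^4$. Therefore
\[
\E[V(x')\mid Y]\le V(x)-\kappa\eta V(x)\bigl(|\nabla f(x)|^2-C\eta\Lambda^4\bigr).
\]
On any fixed ball, the right-hand side is at most $V(x)+C\gamma^2$. For large $|x|$, the last factor is at least $\lambda^2/2$, by \ref{A1} and~\eqref{eq:tame}. For large $|x|$ we also have
\[
\sqrt{V(x)}\ge\exp(c|x|^{2\alpha}),\qquad \kappa\,\varphi(\Lambda)\ge\exp(-C\log^2|x|).
\]
So the subtracted term is at least $\gamma\sqrt{V(x)}$ outside a large ball.
\end{proof}

\begin{lemma}\label{lem:return}
Let $T$ be the number of moves with constant gain $\gamma\in(0,1]$ needed to reach $\cB$ from $x$. Then
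\[
\E T\le2\sqrt{V(x)}/\gamma,\qquad \E T^2\le4V(x)/\gamma^2.
\]
\end{lemma}

\begin{proof}
Outside $\cB$, Jensen's inequality and~\eqref{eq:driftV} give $\E\sqrt{V(x')}\le\sqrt{V(x)}-\gamma/2$. Let $x_t$ be the position after $t$ moves. Summing this inequality and~\eqref{eq:driftV} up to time $T$ gives
\[
\E T\le2\sqrt{V(x)}/\gamma,\qquad \E\sum_{t<T}\sqrt{V(x_t)}\le V(x)/\gamma.
\]
Now $T^2\le2\sum_{t<T}(T-t)$. By the Markov property and the first bound, $\E T^2\le(4/\gamma)\,\E\sum_{t<T}\sqrt{V(x_t)}$.
\end{proof}

\begin{lemma}\label{lem:cold}
Let $x_0,x_1,\dots$ be the positions along moves with deterministic gains $\gamma_t\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_t\gamma_t^2\le S$ and $S$ is small enough, then, uniformly in $x_0$,
\[
\Prob\Bigl(\sup_tF(x_t)>F(x_0)+\Delta/2\Bigr)\le e^{-c/S}.
\]
\item A cooling stage started in $\{F\le\Delta/2\}$ ends in $\{F\le1/W\}$ with probability at least $1-C/W$.
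\item For large $W$, a refinement phase started in $\{F\le\Delta/2\}$ satisfies, with $t_0=W^3r$,
\[
\E\min\{F(x_t),1\}\le\frac{t_0^2}{(t_0+t)^2}+\frac{CW^2}{t_0+t}+e^{-cWr}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:increment} and~\eqref{eq:driftF}, the process $F(x_t)-C\sum_{s<t}\gamma_s^2$ is a supermartingale whose increments are bounded by a constant times $\gamma_t$. If $CS\le\Delta/4$, the maximal form of the Azuma--Hoeffding inequality gives (a).

Let $F(x_0)\le\Delta/2$ and put $e_t=\E[F(x_t);\ \max_{s\le t}F(x_s)\le\Delta]$. On the compact set $\{F\le\Delta\}$, the function $\varphi(\Lambda(x))$ is bounded below by a positive constant. So \ref{A2}, \eqref{eq:driftF} and $F\ge0$ give
\begin{equation}\label{eq:recursion}
e_{t+1}\le(1-c_1\gamma_t)e_t+C\gamma_t^2
\end{equation}
for some $c_1\in(0,1]$.

In a cooling stage, $\sum\gamma_t=W$ and $\sum\gamma_t^2=1/W$. The final value of $e_t$ is at most $e^{-c_1W}+CW^{-2}$. Markov's inequality and (a) give (b).

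In a refinement phase, $\sum\gamma_t^2\le2/(Wr)$. Suppose that $c_1W\ge2$ and write $u=t_0+t$. Since $(u+1)^2(1-2/u)\le u^2$, the recursion~\eqref{eq:recursion} yields
\[
(u+1)^2e_{t+1}\le u^2e_t+CW^2.
\]
Hence $(t_0+t)^2e_t\le t_0^2+CW^2t$. Adding the probability in (a) gives (c).
\end{proof}

\subsection{Property Two: Reaching and Recognizing the Global Minimum}\label{sec:two}

Let $\cK=\{F\le\max_{\cB}F+1\}$, a compact set. The next lemma is the only place where \ref{A3} is used.

\begin{lemma}\label{lem:heat}
There is $p>0$ such that a heating stage started at any $x\in\cK$ ends in $\{F<\Delta/2\}$ with probability at least $2p$.
\end{lemma}

\begin{proof}
For fixed $K$, the end point is a continuous function of $x$, the gains and the samples. The target set is open, so by Fatou's lemma the probability is lower semicontinuous in $x$. It suffices to show that it is positive at each $x$.

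By \ref{A3}, some finite sequence of maps~\eqref{eq:maps}, with learning rates $\eta_j$, sends $x$ into the target set. We may take the sequence nonempty, since $\eta=0$ is allowed. Choose any samples for the readings $Y_j$, and the gains $\eta_j/\varphi(Y_j)$. This realizes the sequence by moves. All nearby gains and samples also lead into the target set. They have positive probability, because $\pi$ and the exponential law have full support.
\end{proof}

\begin{lemma}\label{lem:trial}
Let $W$ be large and $M\ge W^3$. Consider a trial started at any $x\in\R^d$. Denote its end point by $\hat x$, its score by $Z$, its number of iterations by $D$, and the maximum of $V$ during its heating stage by $V_{\max}$. Then
\begin{gather}
\Prob\bigl(Z\le f^*+2/W\bigr)\ge p,\label{eq:good}\\
\Prob\bigl(Z<f^*+\min\{F(\hat x),1\}-1/W\bigr)\le e^{-cM/W^2},\label{eq:false}\\
\E V_{\max}+\E V(\hat x)\le CW,\qquad \E D^2\le C\bigl(W^4V(x)+M^2\bigr).\label{eq:moments}
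\end{gather}
\end{lemma}

\begin{proof}
For large $W$, every reading taken in $\cB$ is at most $\log W$. The return stage therefore makes gradient steps only outside $\cB$. It lasts at most $2T+1$ iterations, with $T$ as in Lemma~\ref{lem:return} for $\gamma=W^{-2}$. Thus $D\le2T+1+4W^3+2K+M$, which gives the bound on $\E D^2$.

At the end point $y$ of the return stage, $\lambda|y|^2-L\le\log W$. Hence $1+F(y)\le C(\log W)^{q/2}$ and
\[
V(y)\le\exp\bigl(C(\log W)^{1/4}\bigr)\le W.
\]
By~\eqref{eq:driftV}, each cooling stage adds at most $C/W$ to the expectation of $V$. The total gain $\Gamma$ of the heating stage is exponential with mean $2$ and is independent of the point where that stage starts. Since $\E\exp(C\sqrt{1+\Gamma})<\infty$, Lemma~\ref{lem:move} gives the first bound in~\eqref{eq:moments}.

By Lemma~\ref{lem:return} and Markov's inequality, the first cooling stage visits $\cB$ with probability at least $1-2/\sqrt W$. After such a visit it ends in $\cK$ with probability at least $1-e^{-cW}$, by Lemma~\ref{lem:cold}(a). Lemmas~\ref{lem:heat} and~\ref{lem:cold}(b) now give
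\begin{equation}\label{eq:goodend}
\Prob\bigl(F(\hat x)\le1/W\bigr)\ge2p\,(1-o(1))\qquad\text{as }W\to\infty,
\end{equation}
uniformly in $x$.

Condition on $\hat x$. If $\lambda|\hat x|^2-L\ge f^*+1$, then every reading is at least $f^*+1$, and the event in~\eqref{eq:false} cannot occur. Otherwise $\hat x$ lies in a fixed ball, and the readings are independent, bounded by a constant, and have mean $f(\hat x)$. By Hoeffding's inequality, each of the events $\pm(Z-f(\hat x))>1/W$ has probability at most $e^{-cM/W^2}$. This proves~\eqref{eq:false}. Together with~\eqref{eq:goodend}, it also proves~\eqref{eq:good}.
\end{proof}

The bounds \eqref{eq:good} and~\eqref{eq:false} hold from every starting point. They can therefore be applied to successive trials by conditioning, although these trials are not independent.

\begin{lemma}\label{lem:search}
Let $W$ be large and $r\ge1$. For an uninterrupted search started at $X_0=x$, and every $t\ge1$,
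\begin{equation}\label{eq:searchrate}
\E\min\{F(X_t),1\}\le C\min\Bigl\{1,\frac{W^{10}r^2+W^4V(x)}{t^2}\Bigr\}+\frac{CW^2}{t}+C\,2^{-4r}.
\end{equation}
Moreover,
\begin{equation}\label{eq:searchV}
\E V(X_t)\le V(x)+CW^3r\qquad\text{for }t\le2^{4r}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The cutoff.} Put $J=W^2r$ and
\[
\cG=\{f^*+2/W\le\theta\le f^*+5/W\}.
\]
If $\theta<f^*+2/W$, then at least $Wr$ of the survey scores are below $f^*-1/W$. By~\eqref{eq:false} and a union bound, this has probability at most
\[
\binom{J}{Wr}e^{-cW\cdot Wr}\le\bigl(eWe^{-cW}\bigr)^{Wr}.
\]
If $\theta>f^*+5/W$, then fewer than $Wr$ scores are at most $f^*+2/W$. By~\eqref{eq:good}, the number of such scores stochastically dominates a binomial variable with parameters $J$ and $p$. For $W\ge2/p$, the Chernoff bound gives probability at most $e^{-pJ/8}$. So $\Prob(\cG^c)\le2^{-4r}$ for large $W$.

\emph{The selected point.} On $\cG$, each selection trial is accepted with conditional probability at least $p$. The expected number of these trials is then at most $1/p$. Suppose that $W>12/\Delta$, that $\cG$ holds, and that a trial with $F(\hat x)>\Delta/2$ is accepted. Then the event in~\eqref{eq:false} occurs for this trial. Hence
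\begin{equation}\label{eq:wrong}
\Prob\bigl(\cG,\ \text{the selection ends outside }\{F\le\Delta/2\}\bigr)\le p^{-1}e^{-cWr}\le2^{-4r}.
\end{equation}

\emph{The duration.} Let $D_j$ and $M_j$ be the duration and precision of the $j$-th trial, and let $\bar D$ be the total duration of the survey and the selection. Let $E_j$ be the sure event for $j\le J$. For $j>J$, let $E_j$ be the event that $\cG$ holds and trial $j$ is run. These events decrease, $E_j$ is decided before trial $j$ starts, and $\Prob(E_j)\le(1-p)^{j-J-1}$ for $j>J$.

Trial $j$ starts at the end point of trial $j-1$. Applying both parts of~\eqref{eq:moments}, we get for $j\ge2$
\[
\E[D_j^2;E_j]\le C(W^5+M_j^2)\,\Prob(E_{j-1})\le CM_j^2\,\Prob(E_{j-1}).
\]
By Minkowski's inequality,
\[
\E[\bar D^2;\cG]^{1/2}\le C\bigl(W^2\sqrt{V(x)}+JW^3+W^3r\bigr)\le C\bigl(W^2\sqrt{V(x)}+W^5r\bigr).
\]
So $\Prob(\cG,\ \bar D>t/2)$ is bounded by the first term in~\eqref{eq:searchrate}.

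If $\bar D\le t/2$, then at least $t/4-1$ refinement moves are complete at time $t$. Condition on the history up to time $\bar D$ and apply Lemma~\ref{lem:cold}(c). Adding $\Prob(\cG^c)$ and the probability in~\eqref{eq:wrong} gives~\eqref{eq:searchrate}.

\emph{The bound on $V$.} Sum the increments of $V$ over the first $t$ iterations; they are integrable by Lemma~\ref{lem:move}. By~\eqref{eq:driftV}, their conditional means are nonpositive in return stages. They add up to at most $C/W$ in each cooling stage, and to at most $C$ in the refinement. A heating stage, complete or not, adds at most its $V_{\max}$. Given the start of its trial, this has mean at most $CW$. Therefore
\[
\E V(X_t)\le V(x)+C+CW\,\E\bigl[\text{number of trials begun before }t\bigr].
\]
The last expectation is at most $J+1/p+t\,\Prob(\cG^c)$, which is at most $CW^2r$ for $t\le2^{4r}$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:three}

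A search spends about $W_k^5r_k$ iterations exploring. The probability that it starts at a given time $s$ is of order $1/(sr_k)$. The two factors $r_k$ cancel, which is why no logarithm appears in~\eqref{eq:rate}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \ref{A3} fails at $X_0$. The coercive function $F$ has a positive minimum on the closed set $\cR(X_0)$, which contains all iterates. This proves the second assertion.

Now assume \ref{A3}. Constants may also depend on $X_0$ and $\omega$. Choose $k_0$ so that Lemma~\ref{lem:search} applies to $W_k$ for all $k\ge k_0$. Condition on the sequence $\tau=(\tau_k)$.

Before time $\tau_{k_0}$ there are fewer than $N_{k_0+1}$ moves. Each gain is either at most one or a fresh exponential variable. By Lemma~\ref{lem:move}, $\E[V(X_{\tau_{k_0}})\mid\tau]\le C$. Search $k$ lasts fewer than $N_{k+2}=2^{4r_k}$ iterations, so~\eqref{eq:searchV} gives
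\[
\E[V(X_{\tau_k})\mid\tau]\le C+C\sum_{j<k}W_j^3r_j\le CW_k^3r_k,\qquad k\ge k_0.
\]
Insert this into~\eqref{eq:searchrate}, using the concavity of $\min\{1,\cdot\}$. On the event $\{\tau_k\le n<\tau_{k+1}\}$ we obtain
\begin{equation}\label{eq:cond}
\E\bigl[\min\{F(X_n),1\}\mid\tau\bigr]\le Cg_k(n-\tau_k)+CN_k^{-4},
\end{equation}
where
\[
g_k(t)=\min\Bigl\{1,\frac{W_k^{10}r_k^2}{(t+1)^2}\Bigr\}+\frac{W_k^2}{t+1}.
\]

Let $N_j\le n<N_{j+1}$ with $j>k_0$. The search running at time $n$ has index $k\in\{j-1,j\}$, and in both cases $N_k\le n<N_k^4$. Fix such a $k$. Since $W_k^5r_k^2\le CN_k\le Cn$,
\[
g_k(n-s)\le CW_k^5/n\qquad\text{for }s\le n/2.
\]
The normalizing sum in the law of $\tau_k$ is at least $\log N_k\ge r_k/2$. Hence $\Prob(\tau_k=s)\le4/(nr_k)$ for $s>n/2$. Using $\log n\le4r_k$, we get
\[
\sum_{n/2<s\le n}\Prob(\tau_k=s)\,g_k(n-s)\le\frac{C}{nr_k}\bigl(W_k^5r_k+W_k^2\log n\bigr)\le\frac{CW_k^5}{n}.
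\]
Average~\eqref{eq:cond} over $\tau$ and add the contributions of the two values of $k$. Since $W_k\le3\,\omega(n)^{1/6}$,
\[
\E\min\{F(X_n),1\}\le C\,\omega(n)^{5/6}/n.
\]
This is at most $\omega(n)/n$ for large $n$.
\end{proof}

\section{Reachability under Generic Regularization}\label{sec:reach}

We now prove Theorem~\ref{thm:generic}. A vector $v$ is \emph{cyclic} for a symmetric matrix $H$ if $v,Hv,\dots,H^{d-1}v$ span $\R^d$. Equivalently, the eigenvalues of $H$ are distinct and $v$ has a nonzero component along each eigenvector. In Sections~\ref{sec:open} and~\ref{sec:all} we assume that $\ell\ge\lambda|x|^2-L$ and that the following conditions hold.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} At each critical point $z$ of $f$, the Hessian $\nabla^2f(z)$ is invertible and has a cyclic vector in the range of $\Sigma(z)$.
\item\label{C2} For some $\xi_\circ\in\Xi$, the function $g=\ell(\cdot\,;\xi_\circ)$ is $C^3$, and at each of its critical points its Hessian is invertible with distinct eigenvalues.
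\end{enumerate}
Fix a starting point $x$ and write $\cR=\cR(x)$. This set is closed and invariant under all maps~\eqref{eq:maps}.

\subsection{Small Steps Reach an Open Set}\label{sec:open}

\begin{lemma}\label{lem:flow}
For every probability measure $\nu$ on $\Xi$, the set $\cR$ is invariant under the forward flow of $\dot y=-\nabla f_\nu(y)$, where $f_\nu=\int\ell\,d\nu$.
\end{lemma}

\begin{proof}
The flow exists for all positive times because $f_\nu$ is coercive. First let $\nu$ be the empirical measure of $N$ samples. One pass through them with learning rate $h/N$ maps $y$ to $y-h\nabla f_\nu(y)+\mathcal O(h^2)$, locally uniformly. Repeated passes therefore converge to the flow as $h\to0$, and $\cR$ is closed.

A general $\nu$ is a weak limit of empirical measures. The corresponding vector fields are uniformly Lipschitz on compact sets and converge locally uniformly. So their flows converge as well.
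\end{proof}

\begin{lemma}\label{lem:interior}
The set $\cR$ has nonempty interior.
\end{lemma}

\begin{proof}
Let $z$ minimize $f$ over $\cR$. Lemma~\ref{lem:flow} with $\nu=\pi$ shows that $\nabla f(z)=0$. By \ref{C1}, some vector $v=\Sigma(z)e$ is cyclic for $H=\nabla^2f(z)$. The function $\zeta(\xi)=e^\top\nabla\ell(z;\xi)$ is bounded and has mean zero. Hence $\nu_u=(1+u\zeta)\pi$ is a probability measure for small $|u|$, and $\nabla f_{\nu_u}(z)=uv$.

Starting from $z$, follow the flows for $\nu_{u_1},\dots,\nu_{u_d}$, each for unit time. The end point $\Psi(u_1,\dots,u_d)$ lies in $\cR$. The map $\Psi$ is $C^1$ near the origin, with $\Psi(0)=z$. Linearizing the equation at $z$ gives
\[
\partial_j\Psi(0)=-e^{-(d-j)H}\int_0^1e^{-tH}v\,dt,\qquad j=1,\dots,d.
\]
In an eigenbasis of $H$, with eigenvalues $h_i$, the Jacobian is thus an invertible diagonal matrix times a Vandermonde matrix in the distinct numbers $e^{-h_i}$. By the inverse function theorem, $\cR$ contains a neighborhood of $z$.
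\end{proof}

\subsection{Large Steps Reach Every Point}\label{sec:all}

The rest of the argument uses only the sample $\xi_\circ$. We approach a local minimizer of $g$, adjust the direction of approach, and take one very long step. The direction is adjusted by the following lemma.

\begin{lemma}\label{lem:poly}
Let $h_1,\dots,h_d$ be distinct positive numbers, and let $a_1,\dots,a_d$ be real. There are $\eta_0,\dots,\eta_d>0$ such that $\prod_{j=0}^d(1-\eta_jh_i)=a_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $P_0$ be the polynomial of degree at most $d$ with $P_0(0)=1$ and $P_0(h_i)=a_i$. Put $Q(t)=t\prod_i(h_i-t)$ and $P=P_0-Q/\epsilon$. Then $P$ has degree $d+1$, with $P(0)=1$ and $P(h_i)=a_i$.

The zeros of $P$ solve $Q=\epsilon P_0$. For small $\epsilon>0$, the implicit function theorem gives a real solution near each of the simple zeros $0,h_1,\dots,h_d$ of $Q$. The one near $0$ equals $\epsilon/\prod_ih_i+\mathcal O(\epsilon^2)$. So all $d+1$ zeros of $P$ are positive, and we let the $\eta_j$ be their reciprocals.
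\end{proof}

\begin{lemma}\label{lem:all}
We have $\cR=\R^d$.
\end{lemma}

\begin{proof}
The function $g$ is coercive and has isolated critical points, so each of its gradient trajectories converges to one of them. By the stable manifold theorem, the points that converge to a critical point other than a local minimizer form a null set. By Lemma~\ref{lem:interior}, some interior point of $\cR$ therefore flows to a local minimizer of $g$, which we take as the origin. The flow maps are open and preserve $\cR$. Hence the interior of $\cR$ meets every neighborhood of $0$.

Choose orthonormal coordinates in which $H=\nabla^2g(0)$ is diagonal. Its entries are distinct and positive. By Lemma~\ref{lem:poly}, for every diagonal matrix $D$ there is a composition $\Phi_D$ of $d+1$ gradient steps on $g$ with
\[
\Phi_D(0)=0,\qquad \Phi_D'(0)=D.
\]
Each $\Phi_D$ is $C^2$ and maps $\cR$ into itself.

Put $\Phi=\Phi_{I/2}$. On a small ball $U$ around $0$ we have $|\Phi(y)|\le\frac23|y|$ and $\|2\Phi'(y)-I\|\le C|y|$. By the chain rule, the derivative of $2^n\Phi^n$ at $y\in U$ is the ordered product of the matrices
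\[
2\Phi'(\Phi^j(y))=I+\mathcal O\bigl((2/3)^j|y|\bigr),\qquad 0\le j<n.
\]
These products converge uniformly on $U$. As $\Phi^n(0)=0$, the maps $2^n\Phi^n$ converge in $C^1(U)$ to a map whose derivative at $0$ is $I$. This limit is a diffeomorphism near $0$, so it sends nonempty open sets there to nonempty open sets. Consequently there is $y\in\cR\cap U$ such that all coordinates of
\[
w=\lim_{n\to\infty}2^n\Phi^n(y)
\]
are nonzero.

Let $y_\circ\in\R^d$ be any target. Choose a diagonal $D$ with $-HDw=y_\circ$. The points $y_n=\Phi_D(\Phi^n(y))$ belong to $\cR$ and satisfy $y_n=2^{-n}(Dw+o(1))$. One more step, with learning rate $2^n$, gives
\[
y_n-2^n\nabla g(y_n)\longrightarrow-HDw=y_\circ.
\]
Since $\cR$ is closed, it contains $y_\circ$.
\end{proof}

\subsection{Almost Every Regularizer}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For $A\succ0$, the loss~\eqref{eq:reg} has a quadratic lower bound. We claim that \ref{C1} and \ref{C2} hold for almost every $(A,b)$. The theorem then follows from Lemma~\ref{lem:all}. Indeed, \ref{C1} also shows that $f$ has finitely many global minimizers, all nondegenerate, which gives \ref{A2}.

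Let $\mathcal S$ be the space of symmetric matrices, or of diagonal matrices for the last assertion. Fix any $\xi_\circ$, and let $u$ be either $\int\ell_0\,d\pi$ or $\ell_0(\cdot\,;\xi_\circ)$. A point $x$ is critical for $u+\frac12x^\top Ax+b^\top x$ exactly when
\[
(A,b)=\Theta(x,A):=\bigl(A,\,-\nabla u(x)-Ax\bigr).
\]
The Hessian there is $H=\nabla^2u(x)+A$. Call $(x,A)$ \emph{bad} if $H$ violates the requirement of \ref{C1}, for the first choice of $u$, or that of \ref{C2}, for the second. The bad pairs form a closed set. The map $\Theta$ is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. By Fubini's theorem, it suffices to show that for almost every $x$ the bad matrices form a null subset of $\mathcal S$.

For fixed $x$ and $v$, consider the polynomials in $A$
\[
\det H,\qquad \det\bigl(v,Hv,\dots,H^{d-1}v\bigr).
\]
Their homogeneous parts of degrees $d$ and $d(d-1)/2$ are $\det A$ and $\det(v,Av,\dots,A^{d-1}v)$. The first is not identically zero. The second is not identically zero on symmetric matrices if $v\ne0$, nor on diagonal matrices if all coordinates of $v$ are nonzero. For such $v$, the matrix $H$ is invertible and has $v$ as a cyclic vector, for almost every $A$.

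For \ref{C2} take $v=(1,\dots,1)$. For \ref{C1} in the symmetric case, take any nonzero $v$ in the range of $\Sigma(x)$. In the diagonal case, that range lies in no coordinate hyperplane, so it contains a vector with no zero coordinate. These choices exist for almost every $x$, which proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Neural Networks}

We use the fact that the real field with the exponential function is o-minimal~\cite{Wil}. Functions built from polynomials, $\exp$, $\log$ and division are definable in this structure, and so are their derivatives.

\begin{corollary}\label{cor:nets}
Let $\ell_0(\cdot\,;1),\dots,\ell_0(\cdot\,;m)$ be real analytic, bounded below, and definable in the real exponential field. Suppose that they and their first two derivatives grow at most polynomially, and that their gradients are not all the same function. Then, for almost every $(A,b)$ with $A\succ0$, single-sample SGD on~\eqref{eq:reg} with the rule \ref{B1}--\ref{B3} satisfies~\eqref{eq:rate} from every starting point.
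\end{corollary}

\begin{proof}
The trace of $\Sigma$ is analytic and not identically zero, so it is positive almost everywhere. Theorem~\ref{thm:generic} gives \ref{A2} and \ref{A3}. In \ref{A1}, only the lower bound on $|\nabla f|$ needs proof.

Suppose that the definable set $\{|\nabla f|\le1\}$ is unbounded. By definable choice~\cite{vdD}, it contains a definable curve $x(t)$ with $|x(t)|=t$ for all large $t$. A definable function of one variable is eventually $C^1$ and monotone~\cite{vdD}. Thus each $x_i'(t)$ has a limit, which is finite because $|x_i(t)|\le t$. So $f(x(t))$ has an eventually bounded derivative and is $\mathcal O(t)$. This contradicts the quadratic lower bound on $f$.
\end{proof}

The analyticity, definability and growth conditions are preserved under composition. They hold for feedforward networks of any depth and width with tanh, sigmoid, softplus or SiLU activations, under the squared or cross-entropy loss. The corollary thus covers such a network on any finite data set in which two examples have different gradient functions. No overparameterization, interpolation or special initialization is assumed. The regularizer can be taken arbitrarily close to ordinary weight decay.

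\subsection{A Problem on Which Every Schedule Fails}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Choose a smooth function $\rho$ on $[0,\infty)$, constant near $0$, such that
\begin{gather*}
\rho'(t)=-5m\ \text{ on }[1,5m],\qquad \rho'(t)\le t\ \text{ for }t\ge5m,\qquad \rho'(t)=t\ \text{ for large }t,\\
\rho(0)\le\inf_{t\ge1}\bigl(\rho(t)-t\bigr)-1.
\end{gather*}
For $i=1,\dots,m$ define
\[
\ell_0(x;i)=\rho(|x|)+s_ix_1,\qquad s_i=8i-4(m+1).
\]
The numbers $s_i$ have mean zero and spacing $8$, and $|s_i|<4m$. The regularized loss satisfies \ref{A1}. The matrix $\Sigma$ is constant and of rank one, so Theorem~\ref{thm:generic} gives \ref{A2} and \ref{A3} for almost every $(A,b)$.

Let $U$ be the open unit ball. Outside $U$,
\[
f(x)\ge\rho(|x|)-|x|\ge f(0)+1\ge f^*+1.
\]
It therefore suffices to show that $\Prob(X_n\in U)\le1/m$.

For $x\notin U$, the derivative of $\ell(\cdot\,;i)$ in the direction $x/|x|$ is at most $\rho'(|x|)+4m+(|x|+1)/10$. This is negative for $1\le|x|\le5m$, and at most $2|x|$ for $|x|\ge5m$. Taking the component of the next iterate along $x/|x|$, we see that a step with $\eta\le1/4$ cannot enter $U$ from outside.

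On the other hand, if $\eta>1/4$, the $m$ possible successors of any point are at mutual distances greater than $2$. At most one of them lies in $U$.

Now condition on the schedule, which leaves the samples independent and uniform. If $\eta_j\le1/4$ for all $j<n$, then $X_n\notin U$. Otherwise let $j<n$ be the last index with $\eta_j>1/4$. With probability at least $1-1/m$ we have $X_{j+1}\notin U$, and then $X_n\notin U$.
\end{proof}

\begin{remark}
The bound on the radial derivative also holds for any average of sample gradients. In this example, therefore, no control of the batch size reaches the global minimum from $|X_0|\ge1$ while $\eta_n\le1/4$, with or without feedback.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have shown that the value-dependent randomness of Engquist, Ren and Yang~\cite{ERY} can be produced inside plain SGD by the learning rate alone. Under \ref{A1} and \ref{A2}, one rule converges globally whenever any rule can do so from all starting points. Its rate matches that of strongly convex problems up to an arbitrarily slowly growing factor, and this factor cannot be removed. For $C^3$ losses with noise that is nonzero almost everywhere, a generic quadratic regularizer supplies the reachability.

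The bound~\eqref{eq:rate} is asymptotic, and we make no claim of practical efficiency. The time $n_0$ depends on the probability $p$ in Lemma~\ref{lem:heat}, which we obtain by compactness and which may be extremely small. Exponential dependence on the dimension is unavoidable for general smooth nonconvex problems~\cite{Ma}. It would be useful to find structured models, and heating stages adapted to them, for which $1/p$ is polynomial.

Two further cases remain open. With exactly isotropic weight decay, two identical hidden units stay identical under every step, so \ref{A3} can fail. One may still hope for convergence from almost every starting point, which would require control of the approach to such invariant sets. Nonsmooth activations such as ReLU are also outside our assumptions.

\end{document}
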